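\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\gG}{\gamma^{\rm G}}
\newcommand{\gS}{\gamma^{\rm SCA}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vep}{\varepsilon}

\title{Stochastic cellular automata can be slower than\\ the Glauber dynamics for every pinning parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic cellular automata (SCA) update all spins of an Ising model at once, and are therefore expected to reach equilibrium sooner than the Glauber dynamics. We determine how much of this can be guaranteed. Consider $n$ spins with a common pinning parameter $q$, and let $a=ne^{-2q}$. For bounded cavity fields and large $n$ and $q$, we show that the ratio of the SCA spectral gap to the Glauber gap is at least $2ae^{-a}$, up to arbitrarily small relative errors in the prefactor and the exponent. We construct models with large but bounded cavity fields for which the matching upper bound holds for all $q\ge0$ at once. The best guaranteed ratio is thus $2/e<1$. We also construct models that satisfy the hypothesis of the theorem of Handa, Kamakura, Kamijima and Sakai, on which Glauber mixes in polynomial time while every SCA supplied by their conditions needs $\exp(cn^{1/4})$ updates. The exponent $1/4$ is optimal.
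\end{abstract}

\section{Introduction}
Many optimization problems can be written as the minimization of an Ising Hamiltonian, and then attacked by running a Markov chain that favors low energies. The Glauber dynamics changes at most one of the $n$ spins at a time. Stochastic cellular automata (SCA) \cite{dss} update all of them independently. Their activity is controlled by a pinning parameter $q\ge0$: when the cavity fields are bounded, an update flips of order
\[
a=ne^{-2q}
\]
spins. The price is that the equilibrium is no longer the Gibbs distribution.

Handa, Kamakura, Kamijima and Sakai \cite{hkks} found an interval of $q$ in which SCA flips more spins than Glauber and its equilibrium nearly preserves the ordering of energies. They pointed out that this does not yet give faster convergence, and left the comparison of spectral gaps and mixing times open \cite[Remark~3.2(i)]{hkks}. Dai Pra, Scoppola and Scoppola \cite[Section~1.3]{dss} had asked for such a comparison in the range $1\ll a\ll\sqrt n$.

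The positive answers known to us require weak interactions. See \cite{dss} for the high-temperature Curie--Weiss model, \cite{fhkkks} for logarithmic mixing on general graphs under a Dobrushin-type condition, and \cite{gsb} for contraction of the discrete Langevin algorithm, which with its standard score coincides with SCA on Ising models. The zero-temperature limit at fixed volume is analyzed in \cite{fs}. If a random set of $k$ spins is resampled jointly from its exact conditional law, a gain of order $k$ in the gap always holds \cite{lee}, and one might hope for a gain of order $a$ for SCA. In the other direction, Holroyd \cite{hol} showed that inserting extra single-site updates can delay mixing; there all updates preserve the same measure.

In this paper we find the worst case of the comparison. Section~\ref{s:def} fixes the notation. Section~\ref{s:lower} gives a lower bound on the SCA gap $\gS$ in terms of the Glauber gap $\gG$, with no assumption on the decay of correlations. Section~\ref{s:sharp} shows that this bound is attained, and Section~\ref{s:ring} shows that its exponential factor is attained even when Glauber mixes in polynomial time. Section~\ref{s:weak} deals with small $q$. The results are assembled in Section~\ref{s:concl}. Informally, they read as follows, where $\bar K$ is the largest possible cavity field.

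\begin{thm}[see Theorem~\ref{thm:main}]
Fix an inverse temperature $\beta>0$ and $\eta\in(0,1)$.
\begin{itemize}
\item If $n$ and $q$ are large enough, depending only on $\beta\bar K$ and $\eta$, then $\gS\ge(1-\eta)\,2ae^{-(1+\eta)a}\,\gG$.
\item For all large $n$ there is a model, with $\beta\bar K$ bounded in terms of $\eta$, on which $\gS\le(1+\eta)\,2ae^{-(1-\eta)a}\,\gG$ for every $q\ge0$.
\item There is another such model on which Glauber mixes in $O(n^3)$ updates, while SCA needs at least $e^{(1-\eta)a}$ updates for every $q\ge0$.
\end{itemize}
\end{thm}

Since $2ae^{-a}\le2/e$, no tuning of $q$ makes SCA as fast as Glauber on the second model when $\eta$ is small, even though a whole parallel update is counted as one unit of time. In the last section we also determine how slow SCA can be inside the interval of \cite{hkks}.

\section{Definition}\label{s:def}
Let $V$ be a set of $n$ vertices, with symmetric couplings $J_{x,y}$, $J_{x,x}=0$, and fields $h_x$. For $\sigma\in\{\pm1\}^V$ put
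\[
H(\sigma)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x,\qquad
\tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y+h_x .
\]
Additive constants in $H$ are ignored. We write $\mu\propto e^{-\beta H}$ for the Gibbs distribution, and
\[
\bar K=\max_{x,\sigma}|\tilde h_x(\sigma)|=\max_x\Big(\sum_y|J_{x,y}|+|h_x|\Big),\quad
b=\beta\bar K,\quad\delta=e^{-2q},\quad a=n\delta .
\]
Let $\sigma^D$ be $\sigma$ with the spins in $D\subset V$ reversed, $\sigma^x=\sigma^{\{x\}}$, and $\phi_x(\sigma)=e^{-\beta\tilde h_x(\sigma)\sigma_x}\le e^b$. Then
\begin{equation}\label{eq:ratio}
\frac{\mu(\sigma^D)}{\mu(\sigma)}=\prod_{x\in D}\phi_x(\sigma)^2\,\exp\Big(2\beta\sum_{x,y\in D}J_{x,y}\sigma_x\sigma_y\Big).
\end{equation}

Glauber picks a uniform vertex $x$ and flips it with probability $\phi_x^2/(1+\phi_x^2)$. SCA flips each $x$ independently with probability $\delta\phi_x/(1+\delta\phi_x)$. We denote the SCA kernel by $P$, and the expectation over $\tau=\sigma^D$ with law $P(\sigma,\cdot)$ by $E_\sigma$. Let
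\[
F=\sum_x\log(1+\delta\phi_x)\le U=\delta\sum_x\phi_x,\qquad w=\mu e^F .
\]
The quantity
\begin{equation}\label{eq:flow}
w(\sigma)P(\sigma,\sigma^D)=\mu(\sigma)\prod_{x\in D}\delta\phi_x(\sigma)
\end{equation}
is symmetric in $\sigma$ and $\sigma^D$, so $w$ is the unnormalized SCA equilibrium \cite{dss}. We write $w(f)=\sum_\sigma w(\sigma)f(\sigma)$, and likewise for other measures. The two Dirichlet forms are
\[
\cG(f)=\sum_{\{\sigma,\tau\}}\frac{\mu(\sigma)\mu(\tau)}{\mu(\sigma)+\mu(\tau)}\big(f(\sigma)-f(\tau)\big)^2,\qquad
\cS(f)=\frac12\sum_\sigma w(\sigma)E_\sigma\big[(f(\tau)-f(\sigma))^2\big],
\]
where the first sum runs over the edges of the hypercube. The spectral gaps, one minus the second largest eigenvalue, are given by
\[
n\gG=\inf_f\frac{\cG(f)}{\Var_\mu f},\qquad \gS=\inf_f\frac{\cS(f)}{\min_{c\in\mathbb R}w((f-c)^2)} .
\]
The choice $f=\sigma_x$ shows that $n\gG\le1$.

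We use the following standard facts.
\begin{enumerate}
\item[(a)] Under $\mu$, the mean of $\phi_x$ given all other spins is $1/\cosh(\beta\tilde h_x)\le1$.
\item[(b)] If $X=|D\cap A|$ and $\Lambda=\delta\sum_{x\in A}\phi_x(\sigma)$, then $E_\sigma\binom Xr\le\Lambda^r/r!$.
\item[(c)] For a disjoint union of models, $n\gG$ is the minimum of its values on the components, and $\gS$ is at most the minimum of its values on the components.
\item[(d)] The mixing time (to total variation distance $1/4$) of a reversible chain with gap $\gamma$ is at least $(\gamma^{-1}-1)\log2$. It is at most $\gamma_*^{-1}\log(4/p_{\min})+1$, where $\gamma_*$ is the absolute gap and $p_{\min}$ is the least equilibrium probability \cite[Chapter~12]{lpw}. For Glauber, $\gamma_*=\gG$. For both chains, $\log(1/p_{\min})=O((1+b)n)$.
\end{enumerate}
Both chains depend on $\beta$ and $H$ only through $\beta H$, so we set $\beta=1$ in Sections~\ref{s:sharp}--\ref{s:weak}.

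\section{A sufficient condition for comparing the gaps}\label{s:lower}
\begin{prp}\label{prp:lower}
Let $\eta\in(0,1)$. If
\begin{equation}\label{eq:cond}
(1+b)^2e^b\max\{\delta,1/n\}\le\eta^3/2000,
\end{equation}
then $\gS\ge(1-\eta)\,2ae^{-(1+\eta)a}\,\gG$. The absolute gap of SCA obeys the same bound.
\end{prp}

\begin{rmk}
The pointwise bound $F\le ae^b$ would give the exponent $ae^b$ instead of $a$. To remove the factor $e^b$, we show that SCA quickly leaves the region where $U$ is noticeably larger than $a$. This is an instance of the Lyapunov function approach to Poincar\'e inequalities (e.g., \cite{bbcg}).
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:lower}]
Put $\alpha=\eta/2$, $\theta=1/(1+b)$ and $\ell=\delta e^b$. By \eqref{eq:cond}, both $\ell$ and $e^b/n$ are at most $\theta^2\alpha^3/250$.

First we claim that, if $U(\sigma)\ge(1+\alpha)a$, then
\begin{equation}\label{eq:drift}
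E_\sigma\big[(\mu(\sigma)/\mu(\tau))^{\theta/2}\big]\le e^{-\theta\alpha a/4}.
\end{equation}
By \eqref{eq:ratio}, the left side is at most $e^{-F(\sigma)}Y(\theta)$, where
\[
Y(t)=\sum_{D\subset V}\prod_{x\in D}z_x\,\exp\Big(t\beta\sum_{x,y\in D}|J_{x,y}|\Big),\qquad z_x=\delta\phi_x(\sigma)^{1-\theta}\le\ell .
\]
Normalize the summands to a probability measure on $D$. For $0\le t\le\theta$, the probability of $x\in D$ given $D\setminus\{x\}$ is at most $z_xe^{2tb}\le e^2z_x$. Hence
\[
(\log Y)'(t)\le e^4\beta\sum_{x,y}|J_{x,y}|z_xz_y\le e^4b\ell\sum_xz_x,
\]
and so $\log Y(\theta)\le(1+e^4\ell)\sum_xz_x$. By H\"older's inequality,
\[
\sum_xz_x\le a^\theta U^{1-\theta}\le(1+\alpha)^{-\theta}U\le(1-\theta\alpha/2)U .
\]
Since $F\ge(1-\ell)U$, we get $\log Y(\theta)-F\le(56\ell-\theta\alpha/2)U\le-\theta\alpha U/4$. This proves \eqref{eq:drift}.

Suppose that $g$ vanishes on $\{U<(1+\alpha)a\}$. Use $2g(\sigma)g(\tau)\le rg(\sigma)^2+r^{-1}g(\tau)^2$ with $r=(\mu(\sigma)/\mu(\tau))^{\theta/2}$. Reversibility and \eqref{eq:drift} give $w(gPg)\le e^{-\theta\alpha a/4}w(g^2)$. Since $\cS(g)=w(g^2)-w(gPg)$ and $(1-e^{-t})^{-1}\le1+1/t$,
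\begin{equation}\label{eq:killed}
w(g^2)\le\Gamma\,\cS(g),\qquad\Gamma=\frac{4(1+a)}{\theta\alpha a}.
\end{equation}

Next we localize. Let $\chi$ be $0$ where $U\le(1+\alpha)a$, be $1$ where $U\ge(1+2\alpha)a$, and be linear in $U$ in between. Then
\[
|\chi(\tau)-\chi(\sigma)|\le\frac{4|U(\tau)-U(\sigma)|}{\alpha U(\sigma)} .
\]
For $U(\sigma)\le4a$ this follows from the slope of $\chi$. For $U(\sigma)>4a$, the left side vanishes unless $U(\tau)<U(\sigma)/2$. One flip changes $U$ by at most $(1+2b)\ell\le2\ell/\theta$, and $E_\sigma|D|\le U(\sigma)$. As $0\le\chi\le1$, it follows that $E_\sigma[(\chi(\tau)-\chi(\sigma))^2]\le8\ell/(\theta\alpha)$. Therefore, for every $f$,
\[
\cS(\chi f)\le2\cS(f)+\frac{8\ell}{\theta\alpha}w(f^2).
\]
Note that $8\ell\Gamma/(\theta\alpha)=32e^b(\delta+1/n)/(\theta\alpha)^2\le\alpha$, and that $w\le e^{(1+\eta)a}\mu$ on $\{\chi<1\}$. Applying \eqref{eq:killed} to $g=\chi f$, we obtain
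\begin{equation}\label{eq:local}
(1-\alpha)w(f^2)\le2\Gamma\cS(f)+e^{(1+\eta)a}\mu(f^2).
\end{equation}

Finally, by \eqref{eq:flow}, a hypercube edge $\{\sigma,\tau\}$ has weight
\[
\delta\sqrt{\mu(\sigma)\mu(\tau)}\ge2\delta\,\frac{\mu(\sigma)\mu(\tau)}{\mu(\sigma)+\mu(\tau)}
\]
in $\cS$. Thus $\cS(f)\ge2\delta\cG(f)\ge2a\gG\mu(f^2)$ whenever $\mu(f)=0$. Let $R=e^{(1+\eta)a}/(2a\gG)$. Then $R\ge n(1+a)/(2a)$, so $2\Gamma\le16R/(\theta\alpha n)\le\alpha R$. For $\mu(f)=0$, \eqref{eq:local} now gives $(1-\alpha)w(f^2)\le(1+\alpha)R\,\cS(f)$. Hence $\gS\ge(1-\eta)/R$.

For the bottom of the spectrum, let $\cS^+(f)=w(f^2)+w(fPf)=\frac12\sum_\sigma w(\sigma)E_\sigma[(f(\sigma)+f(\tau))^2]$. We have $\cS^+(f)\ge\cS(|f|)$, and the terms $\tau=\sigma$ give $\cS^+(f)\ge2\mu(f^2)\ge2a\gG\mu(f^2)$. So \eqref{eq:local}, applied to $|f|$, shows that every eigenvalue of $P$ is at least $-1+(1-\eta)/R$.
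\end{proof}

\section{An example attaining the bound}\label{s:sharp}
A spin with zero cavity field contributes about $\delta$ to $F$. By (a), a spin frozen by a strong field contributes almost nothing on average. We look for a model in which nearly all spins are free in two wells and frozen on the pass between them. Relative to Gibbs, SCA then lowers the weight of the pass by $e^{-a}$.

Both of our examples are made of \emph{blocks} $\omega=(s,s',t_1,\dots,t_k)\in\{\pm1\}^{k+2}$, with the interaction
\[
B(\omega)=J(s-s')\sum_{l=1}^kt_l .
\]
We call $s,s'$ \emph{switches} and $t_l$ \emph{bulk spins}. The bulk spins feel no field if $s=s'$, and a field $\pm2J$ otherwise. Under the law $\nu_u(\omega)\propto e^{u(s+s')+B(\omega)}$,
\begin{equation}\label{eq:aligned}
\nu_u(s=s')=\frac{\cosh2u}{\cosh2u+\cosh^k2J}.
\end{equation}
Let $\cG_u$ be the form $\cG$ of a single block with $\nu_u$ in place of $\mu$.

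\begin{lem}\label{lem:block}
There is a constant $C_k$, depending only on $k$, such that for $J>0$, $|u|\le1$ and every function $f$ of a block,
\[
\Cov_{\nu_u}(f,s+s')^2\le\rho\,\cG_u(f),\qquad\rho=C_k/\cosh^k2J .
\]
\end{lem}

\begin{proof}
The map $(s,s',t)\mapsto(s',s,-t)$ preserves adjacency, $\nu_u$ and $s+s'$, and exchanges the two maximizers of $B$. Averaging $f$ over this symmetry keeps the covariance and does not increase $\cG_u(f)$. After subtracting a constant, we may thus assume that $f$ vanishes at both maximizers.

From any $\omega$, one of them is reached in at most $k+1$ flips that never decrease $B$: if $s=s'$, flip a switch so that $B\ge0$, and then align the bulk spins. Along this path $\nu_u\ge e^{-2}\nu_u(\omega)$. By the Cauchy--Schwarz inequality, $\nu_u(\omega)f(\omega)^2\le2e^2(k+1)\cG_u(f)$. Sum over $\omega$, and use $\Cov_{\nu_u}(f,s+s')^2\le4\nu_u(f^2)\nu_u(s=s')$ and \eqref{eq:aligned}.
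\end{proof}

\begin{prp}\label{prp:sharp}
For every $\eta\in(0,1)$ there are $\delta_0,C>0$ with the following property. For all large $n$ in some arithmetic progression, there are a zero-field model with $b\le C$ and a number $g=g_n\ge e^{-Cn}$, with $g_n\to0$, such that
\[
n\gG\ge(1-\eta)g,\qquad\gS\le2(1+\eta)\,\delta g\,e^{-(1-\eta)a}\quad\text{for all }\delta\le\delta_0 .
\]
\end{prp}

\begin{rmk}
The proof pairs a flow with a test function across the saddle, as in the potential-theoretic treatment of mean-field metastability \cite{begk}. The constant $2$ appears because the saddle is crossed by spins in almost zero field. Each of them flips with probability about $\delta$ under SCA and about $1/(2n)$ under Glauber.
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:sharp}]
It suffices to treat small $\eta$ and to prove the bounds with $7\eta$ in place of $\eta$. Fix $k\ge3/\eta$. Then fix $J\ge1$ so large that, with $\lambda=2kJ$,
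\begin{equation}\label{eq:J}
\lambda^2\rho\le\eta,\qquad\frac1{\cosh2J}+\frac{\cosh2}{\cosh^k2J}\le\eta,\qquad2e^{-kJ}<\eta .
\end{equation}
We will choose a large $\kappa\ge4$, a small $\zeta$ and a small $\delta_0$, in this order. The constants $C_0,C_1$ depend only on $k$ and $J$. The constants $C,c>0$ may change from line to line and do not depend on $N$, $\delta$ or $\delta_0$.

For odd $N\to\infty$, take $N$ blocks $\omega_i$ and $N$ further spins $\xi_i$, called \emph{drivers}, so that $n=(k+3)N$. Let
\[
-H=\frac{\kappa}{2N}S^2+\frac\lambda NST+\sum_{i=1}^NB(\omega_i),\qquad S=\sum_i\xi_i,\quad T=\sum_i(s_i+s_i').
\]
The cavity fields are bounded uniformly in $N$. Given $\xi$, the blocks are independent with law $\nu_{\lambda S/N}$. For odd $j$, the probability $p(j)=\mu(S=j)=p(-j)$ is proportional to
\[
\binom N{(N+j)/2}e^{\kappa j^2/2N}\big(\cosh(2\lambda j/N)+\cosh^k2J\big)^N .
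\]
Consequently,
\begin{gather}
e^{-C_0N}\le p(j)\,e^{\kappa(N^2-j^2)/2N}\le e^{C_0N},\label{eq:p1}\\
\frac{j+1}N\le\log\frac{p(j+2)}{p(j)}\le C\,\frac{j+1}N\qquad(-1\le j\le N/2),\label{eq:p2}
\end{gather}
and $p(j-2)\le Cp(j)$ for $j\le N/2$. For \eqref{eq:p2}, note that the three factors contribute $-2\operatorname{artanh}\frac{j+1}{N+1}$, $2\kappa\frac{j+1}N$, and a term in $[0,C\frac{j+1}N]$. Define
\[
I=\{j\text{ odd}:|j+1|\le N^{2/3}\},\quad r_j=\frac1{\sqrt{p(j)p(j+2)}},\quad W=\sum_{j\in I}r_j,\quad g=\frac NW .
\]
Then $W\ge1/p(1)$, and \eqref{eq:p1} gives $g\ge e^{-CN}$ and, for large $\kappa$, $g\to0$. By \eqref{eq:p2},
\begin{equation}\label{eq:p3}
\frac{p(j+2)}{p(j)}=1+o(1)\text{ uniformly on }I,\qquad\sum_{j\notin I,\ |j|\le N/2}\Big(\frac1{p(j)}+\frac1{p(j+2)}\Big)=o(W).
\end{equation}

\smallskip\noindent\emph{Glauber inside the wells.}
Let $f$ be any function, $\bar f(j)=\mu(f\mid S=j)$, and let $j_0$ be the largest odd integer not exceeding $N/(2\lambda)$. Write $\sigma^\pm$ for the two constant configurations. Join $\sigma$ to $\sigma^{\sgn S}$ by flipping each disagreeing spin once. Since $|S|$ does not decrease, $\mu\ge e^{-C_0N}\mu(\sigma)$ along the path, if $C_0$ is large enough. Applying the Cauchy--Schwarz inequality and summing over the $2^n$ starting points gives
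\[
\mu\big((f-f(\sigma^{\sgn S}))^2\big)\le e^{C_1N}\cG(f).
\]
In particular, $(\bar f(\pm j_0)-f(\sigma^\pm))^2\le e^{C_1N}\cG(f)/p(j_0)$. By \eqref{eq:p1}, $Wp(j_0)\ge e^{\kappa(j_0^2-1)/2N-2C_0N}$. For large $\kappa$ we therefore have $e^{C_1N}/p(j_0)=o(1/g)$, and
\begin{equation}\label{eq:wells}
\sqrt{\Var_\mu f}\le\tfrac12|\bar f(j_0)-\bar f(-j_0)|+o(1)\sqrt{\cG(f)/g}.
\end{equation}

\smallskip\noindent\emph{Glauber across the saddle.}
For odd $j\in[-j_0,j_0)$, let $u=\lambda j/N$, $u'=\lambda(j+2)/N$ and $N_j=(N-j)/2$. If $\xi$ is uniform on $\{S=j\}$ and a uniformly chosen minus driver is flipped, the result is uniform on $\{S=j+2\}$. Hence $\bar f(j+2)-\bar f(j)=X_j+Y_j$, where
\[
X_j=\sum_{\sigma:S=j}\ \sum_{\text{drivers }x:\,\sigma_x=-1}\frac{\mu(\sigma)}{p(j)N_j}\big(f(\sigma^x)-f(\sigma)\big),
\]
and $Y_j$ is the average of $(\nu_{u'}^{\otimes N}-\nu_u^{\otimes N})(f(\xi,\cdot))$ over $\xi$ with $S=j+2$. Let $G_j$ be the part of $\cG(f)$ coming from driver flips between the levels $j$ and $j+2$, and $G_j'$ the part coming from block flips at level $j+2$. These parts use disjoint sets of edges.

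By the Cauchy--Schwarz inequality,
\[
X_j^2\le\frac{\mu\big(1+e^{-2\kappa(j+1)/N-2\lambda T/N}\mid S=j\big)}{p(j)N_j}\,G_j .
\]
The coefficient of $G_j$ is at most $C/(Np(j))$. Uniformly for $j\in I$ it equals $(4+o(1))r_j/N$, because there $T/N\to0$ in probability.

For $Y_j$, fix $\xi$ and let $v\in[u,u']$. The derivative in $v$ of $\nu_v^{\otimes N}(f)$ is $\sum_i\nu_v^{\otimes N}(\Cov_i(f,s_i+s_i'))$, where $\Cov_i$ is the $\nu_v$-covariance in $\omega_i$ with the other blocks fixed. We have $\nu_v/\nu_{u'}=1+O(1/N)$. So $\cG_v\le(1+o(1))\cG_{u'}$, and the density of $\nu_v^{\otimes(N-1)}$ with respect to $\nu_{u'}^{\otimes(N-1)}$ has second moment $(1+O(N^{-2}))^{N-1}=1+o(1)$. By Lemma~\ref{lem:block} and the Cauchy--Schwarz inequality, the square of the derivative is at most
\[
(1+o(1))\,N\rho\sum_i\nu_{u'}^{\otimes N}\big(\cG_{u',i}(f)\big),
\]
where $\cG_{u',i}$ is $\cG_{u'}$ acting on $\omega_i$. The average of the last sum over $\xi$ is $G_j'/p(j+2)$. Since $u'-u=2\lambda/N$ and $\lambda^2\rho\le\eta$,
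\[
Y_j^2\le\frac{4\eta+o(1)}{Np(j+2)}\,G_j' .
\]
Summing over $j$, with the Cauchy--Schwarz inequality and \eqref{eq:p3}, we find
\[
(\bar f(j_0)-\bar f(-j_0))^2\le(4+4\eta+o(1))\frac WN\,\cG(f).
\]
Together with \eqref{eq:wells}, this gives $n\gG\ge(1-2\eta)g$.

\smallskip\noindent\emph{A test function for SCA.}
Let $\psi$ be the odd function with $\psi(j+2)-\psi(j)=2r_j/W$ for $j\in I$ and zero increments elsewhere, and let $f=\psi(S)$. Then $|f|=1$ when $|S|>N^{2/3}+1$, and $w(f)=0$ by the global flip symmetry.

By \eqref{eq:p1}, $\mu(|S|\ge3N/4)\to1$ for large $\kappa$. On this event, \eqref{eq:aligned} shows that a block has $s\ne s'$ with conditional probability at most $\cosh^k(2J)/\cosh(3kJ)\le2e^{-kJ}<\eta$. So, with $\mu$-probability $1-o(1)$, at least $(1-\eta)kN\ge(1-2\eta)n$ spins have $\phi_x=1$. Taking $\delta_0\le\eta$, we obtain
\begin{equation}\label{eq:var}
w(f^2)\ge(1-o(1))(1+\delta)^{(1-2\eta)n}\ge(1-o(1))e^{(1-3\eta)a}.
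\end{equation}

To bound $\cS(f)$, it suffices by reversibility to count the transitions that increase $S$. Let $X$ be the number of minus drivers that flip, and let $\Lambda$ be the sum of $\delta\phi_x$ over the minus drivers. Such a transition crosses at most $X$ of the steps $(j,j+2)$. From $S=j-2i$, it crosses $(j,j+2)$ only if $X\ge i+1$. By (b), $E_\sigma[X;X\ge i+1]\le(i+1)E_\sigma\binom X{i+1}\le\Lambda^{i+1}/i!$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{eq:Q}
\cS(f)\le\sum_{j\in I}\Big(\frac{2r_j}W\Big)^2Q_j,\qquad
Q_j=\sum_{i\ge0}p(j-2i)\,\mu\Big(e^U\frac{\Lambda^{i+1}}{i!}\,\Big|\,S=j-2i\Big).
\end{equation}

Call $\sigma$ \emph{good} if $U\le3\eta a$ and $\Lambda\le\Lambda_0=(1+\eta)\delta N/2$. This notion does not depend on $\delta$. We claim that, for small $\zeta$ and $|l|\le3\zeta N$,
\begin{equation}\label{eq:good}
p(l-2)\le2p(l),\qquad\mu(\text{not good}\mid S=l)\le e^{-cN}.
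\end{equation}
The first bound follows from \eqref{eq:p2}. For the second, condition on $\xi$. The sum of $\phi_x$ over one block is a bounded function of that block. Its mean is at most $2+k\eta$, by (a), \eqref{eq:aligned} and \eqref{eq:J}. The field on a driver is $(\kappa l+\lambda T)/N+O(1/N)$, and the mean of $T/N$ tends to $0$ with $\zeta$. By Hoeffding's inequality, outside an event of probability $e^{-cN}$, all drivers have $\phi_x\le1+\eta/2$ and $\sum_{x\in V}\phi_x\le(3+k\eta+\eta)N\le3\eta n$. There are at most $(1+3\zeta)N/2$ minus drivers, so \eqref{eq:good} follows.

The good configurations with $i\le\zeta N$ contribute to $Q_j$ at most
\[
p(j)\Lambda_0e^{3\eta a+2\Lambda_0}\le p(j)\Lambda_0e^{4\eta a}.
\]
For the other terms, use $\Lambda\le U\le Ca$, $p(j-2i)\le C^ip(j)$ and $\sum_{i>\zeta N}t^i/i!\le e^{et-\zeta N}$. They contribute at most $p(j)\,Cae^{Ca}(e^{-cN}+e^{-\zeta N})$. If $\delta_0$ is small, this is $o(\Lambda_0)p(j)$ uniformly in $\delta\le\delta_0$. By \eqref{eq:p3} and \eqref{eq:Q},
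\[
\cS(f)\le(1+o(1))\frac{4\Lambda_0}We^{4\eta a}=2(1+\eta+o(1))\,\delta g\,e^{4\eta a}.
\]
Dividing by \eqref{eq:var} completes the proof.
\end{proof}

\section{An example with rapid Glauber mixing}\label{s:ring}
In the previous example both chains are exponentially slow. We now replace the two wells by a circle of equivalent phases, along which Glauber diffuses freely. The factor $e^F$ alone will create the barrier.

\begin{prp}\label{prp:ring}
For every $\eta\in(0,1)$ there are $\delta_0,C>0$ such that, for all large $n$ in some arithmetic progression, some zero-field model with $b\le C$ satisfies
\[
n\gG\ge\frac1{Cn},\qquad\gS\le\frac{C\delta}n\,e^{-(1-\eta)a}\quad\text{for all }\delta\le\delta_0 .
\]
\end{prp}

\begin{rmk}
The switches below interact as in the ring model of neural networks \cite{bbs}. Polynomial gaps caused by a continuous symmetry are known for mean-field $O(n)$ models \cite{bm}. We hide the bulk spins by the decoration transformation \cite{fis}, and bound $\gG$ through a Gaussian auxiliary field, as in \cite{bb}. The point here is that SCA detects decorations which leave the Gibbs marginal unchanged.
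\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:ring}]
We treat small $\eta$ and prove the bound with $13\eta$ in place of $\eta$. Fix $k\ge3/\eta$ and $J$ with $\cosh2J\ge1/\eta$. We then choose a small $\zeta$, a large $\kappa$ and a small $\delta_0$, in this order.

Take $N$ blocks, so that $n=(k+2)N$, and let $\theta_i=\pi(i-\frac12)/N$. Attach the vector $(\cos\theta_i,\sin\theta_i)$ to $s_i$ and $(\cos\theta_i,-\sin\theta_i)$ to $s_i'$. These $2N$ vectors $e_x$ are equally spaced on the unit circle. Let
\[
m=(m_1,m_2)=\frac1{2N}\sum_{\text{switches }x}\sigma_xe_x,\qquad
-H=\kappa N|m|^2+\sum_{i=1}^N\Big(B(\omega_i)+\frac A2s_is_i'\Big),
\]
where $A=k\log\cosh2J$. The cavity fields are bounded uniformly in $N$. The sum of $e^{B(\omega)+Ass'/2}$ over the bulk spins is $2^ke^{A/2}$ for all $s,s'$. So the marginal of the switches is proportional to $e^{\kappa N|m|^2}$, and the law of $m$ is invariant under rotation by $\pi/N$.

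\smallskip\noindent\emph{Glauber.}
Given $\sigma$, let $z\in\mathbb R^2$ be Gaussian with mean $\kappa m$ and covariance $\kappa/(2N)$ times the identity. The conditional law $\mu_z$ of $\sigma$ given $z$ is obtained by replacing $\kappa N|m|^2$ with $\sum_x\sigma_x\,z\cdot e_x$. Under $\mu_z$ the blocks are independent, and so are the $2N$ switches. The density of $z$ is proportional to $e^{-N|z|^2/\kappa}\prod_x\cosh(z\cdot e_x)$.

Let $\varrho$ be the law of $z$ conditioned on $|z|\le R=\kappa+1$. Since $|m|\le1$, the mixture $\tilde\mu=\int\mu_z\,\varrho(dz)$ satisfies $\mu/2\le\tilde\mu\le2\mu$ for large $N$. Replacing a Riemann sum by its integral, we see that $\varrho$ is within constant factors of the rotation-invariant law with radial density
\[
\varrho_0(r)\propto r\exp\Big(-\frac{Nr^2}\kappa+\frac N\pi\int_0^{2\pi}\log\cosh(r\cos t)\,dt\Big),\qquad0\le r\le R .
\]
As $y\mapsto\log\cosh\sqrt y$ is concave, $\log\varrho_0$ is concave in $r^2$. Hence $\varrho_0$ is unimodal. If $r_*$ is its mode, then for every smooth $\varphi$ and every $r$,
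\[
(\varphi(r)-\varphi(r_*))^2\varrho_0(r)\le R\int_0^R\varphi'(y)^2\varrho_0(y)\,dy .
\]
So $\varrho_0$ has Poincar\'e constant at most $R^2$. Tensorizing with the uniform angle and returning to $\varrho$, we get $\Var_\varrho\varphi\le C\varrho(|\nabla\varphi|^2)$ for smooth $\varphi$ on the disc.

For every $f$,
\[
|\nabla_z\mu_z(f)|^2=\Big|\Cov_{\mu_z}\Big(f,\sum_x\sigma_xe_x\Big)\Big|^2\le2N\Var_{\mu_z}f .
\]
For $|z|\le R$, the measure $\mu_z$ is a product of blocks of bounded size and bounded energy. Thus $\Var_{\mu_z}f\le C\sum_{x\in V}\mu_z((f(\sigma^x)-f(\sigma))^2)$. Altogether,
\[
\Var_\mu f\le2\Var_{\tilde\mu}f\le CN\int\Var_{\mu_z}f\,\varrho(dz)\le CN\cG(f),
\]
which is the bound on $\gG$.

\smallskip\noindent\emph{Wells and passes.}
The averages of $\sin\theta_i$ and of $|\cos\theta_i|$ both tend to $2/\pi$. Compare with the switch configuration $s_i=1$, $s_i'=-1$, and note that there are $4^N$ switch configurations. This shows that $O=\{|m|\ge2/\pi-\zeta\}$ has $\mu(O^c)\le e^{-N}$ for large $\kappa$. Moreover,
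\[
|m_1|\le\frac1N\sum_{i:\,s_i=s_i'}|\cos\theta_i|,\qquad|m_2|\le\frac1N\sum_{i:\,s_i\ne s_i'}\sin\theta_i .
\]
On $O$, if one coordinate of $m$ has modulus at most $2\zeta$, the other has modulus at least $2/\pi-3\zeta$. Hence, if $\zeta$ is small in terms of $\eta$:
\begin{itemize}
\item on $O\cap\{|m_2|\le2\zeta\}$, at most $\eta N$ blocks have $s\ne s'$, and $|m_1|\ge\zeta$;
\item on $O\cap\{|m_1|\le2\zeta\}$, at most $\eta N$ blocks have $s=s'$.
\end{itemize}
We claim that
\begin{equation}\label{eq:pass}
\mu\big(|m_1|\le2\zeta,\ U>5\eta a\big)\le e^{-cN}.
\end{equation}
Given switches in $O\cap\{|m_1|\le2\zeta\}$, the bulk spins are independent, and by (a) the sum of their $\phi_x$ has mean at most $2\eta kN$. By Hoeffding's inequality it exceeds $3\eta kN$ with probability at most $e^{-cN}$.

For a switch $x$, let $\phi_x^z=\sqrt{\mu_z(\sigma^x)/\mu_z(\sigma)}$. For $|z|\le R$ this is a bounded function of one block, with $\mu_z$-mean at most $1$. So the sum of $\phi_x^z$ over the switches exceeds $3N$ with $\mu_z$-probability at most $e^{-cN}$. Outside a further event of probability $e^{-cN}$ we have $|z-\kappa m|\le1/2$, and then $|z|\le R$ and $\phi_x\le2\phi_x^z$. The switches then contribute at most $6N\le2\eta kN$ to $\sum_x\phi_x$. This proves \eqref{eq:pass}.

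\smallskip\noindent\emph{SCA.}
Let $f$ be $m_1/\zeta$ truncated to $[-1,1]$, so that $w(f)=0$. By rotation invariance, $\mu(O\cap\{|m_2|\le2\zeta\})\ge c$. On this event $|f|=1$, and at least $(1-2\eta)n$ spins have $\phi_x=1$. As in \eqref{eq:var}, $w(f^2)\ge ce^{(1-3\eta)a}$.

One flip moves $m_1$ by at most $1/N$. By (b),
\[
E_\sigma[(f(\tau)-f(\sigma))^2]\le\frac{U+U^2}{(\zeta N)^2}\le\frac{Ue^U}{(\zeta N)^2}.
\]
If $|m_1|>2\zeta$, then $f$ changes only when $|D|\ge r=\lceil\zeta N\rceil$, which has probability at most $U^r/r!\le Ue^{eU-r+1}$. Using \eqref{eq:pass} and $F\le U\le Ca$, we conclude that
\[
\cS(f)\le CaN^{-2}e^{10\eta a}+Cae^{Ca-cN}\le CaN^{-2}e^{10\eta a}
\]
for $\delta\le\delta_0$, provided that $\delta_0$ is small. Divide by $w(f^2)$.
\end{proof}

\section{An obstruction to weak pinning}\label{s:weak}
It remains to exclude $\delta>\delta_0$. For this we use the period-two oscillations of synchronous dynamics, a familiar phenomenon \cite{go}; see also \cite{fs} for SCA on the complete antiferromagnet at zero temperature. We take two oscillators, whose relative phase is almost conserved.

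\begin{prp}\label{prp:anti}
Let $L>0$, $\alpha\in(0,1/4]$ and $M\ge1/\alpha$. Take two disjoint copies of the model on $M$ spins with $H=LS^2/(2M)$, where $S$ is the sum of the $M$ spins. Then $b\le L$ and
\[
n\gG\ge\frac1{1+e^{2L}},\qquad\gS\le4\cdot2^M\big(\delta^{-1}e^{-(1-3\alpha)L}\big)^{\alpha M}.
\]
\end{prp}

\begin{proof}
For the first bound it suffices, by (c), to consider one copy. Identify a configuration with its set $A$ of plus spins. Consider the continuous-time chain that removes each element at rate $1$ and adds each missing element at rate $r(|A|)=e^{-2L(S+1)/M}$. It is reversible for $\mu$, and its Dirichlet form is at most $(1+e^{2L})\cG$. We show that its gap is at least $1$.

Call two sets neighbors if they differ by one insertion or by one exchange. For the pair $A$, $A\cup\{x\}$, perform the same moves off $x$ whenever possible. Since $r$ is decreasing, an unmatched move off $x$ is an insertion into $A$, after which the sets are still neighbors. Any move at $x$ merges them. For the pair $A\cup\{x\}$, $A\cup\{y\}$, match all moves off $\{x,y\}$, and match the two removals and the two insertions at $x,y$, which merge the sets. So neighbors remain neighbors until they merge, and they merge at rate at least $1$. The semigroup therefore contracts the largest difference of a function over neighbors by $e^{-t}$. Applying this to a nonconstant eigenfunction proves the claim.

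For the second bound, let $p=\delta^{-1}e^{-(1-3\alpha)L}$ and $\Delta=2^Mp^{\alpha M}$. We may assume $\Delta<1/2$. If $S\ge(1-2\alpha)M$, all cavity fields are at most $-(1-3\alpha)L$, so each spin equals $+1$ after the update with probability at most $p$. The new sum is then at most $-(1-2\alpha)M$ with probability at least $1-\Delta$. Hence $f=\sgn(S)\mathbf 1_{\{|S|\ge(1-2\alpha)M\}}$ satisfies $w(f)=0$ and $w(fPf)\le-(1-2\Delta)w(f^2)$. On two copies, the test function $f\otimes f$ gives $\gS\le1-(1-2\Delta)^2\le4\Delta$.
\end{proof}

\begin{rmk}
For fixed $a$ and $\eta$, condition \eqref{eq:cond} allows $b\le\log n-2\log\log n-O(1)$. The leading term cannot be improved. Indeed, take $L=(1+\eta')\log n$ with $\eta'>0$, and choose $\alpha$ with $(1-3\alpha)(1+\eta')>1$. Then Proposition~\ref{prp:anti} gives $\gG\ge n^{-O(1)}$ and $\gS\le e^{-cn\log n}$.
\end{rmk}

\section{Concluding remark}\label{s:concl}
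We now combine the four propositions.

\begin{thm}\label{thm:main}
Let $\beta>0$, $\eta\in(0,1)$ and $a=ne^{-2q}$. There is $C=C(\eta)$ such that the following hold.
\begin{enumerate}
\item[(i)] For every model and every $q$ satisfying \eqref{eq:cond},
\[
\gS\ge(1-\eta)\,2ae^{-(1+\eta)a}\,\gG .
\]
\item[(ii)] For every $n\ge C$ there is a zero-field model with $\beta\bar K\le C$ such that
\[
\gS\le(1+\eta)\,2ae^{-(1-\eta)a}\,\gG\qquad\text{for all }q\ge0 .
\]
\item[(iii)] For every $n\ge C$ there is a zero-field model with $\beta\bar K\le C$ such that
\[
\gG\ge\frac1{Cn^2},\qquad\gS\le\frac{Ca}{n^2}\,e^{-(1-\eta)a}\qquad\text{for all }q\ge0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Proposition~\ref{prp:lower}. For (ii) and (iii), start from the model of Proposition~\ref{prp:sharp} or \ref{prp:ring}, on $n_0$ spins and with a small $\eta'$ in place of $\eta$. In the second case put $g=1/n_0$. Add, as a disjoint component, the model of Proposition~\ref{prp:anti} with $\alpha=1/4$ and $M=\lceil\eta'n_0\rceil$. Since $g\ge e^{-Cn_0}$, a large constant $L$ ensures that $\gS\le\delta_0ge^{-n_0}$ for all $\delta\ge\delta_0$. By (c), the upper bound on $\gS$ of the original model, with $n_0\delta$ in the exponent, now holds for every $\delta\le1$.

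Adding a bounded number of isolated spins produces every large size $n$, with $n\le(1+3\eta')n_0$. By (c) and $g\to0$, the lower bound on $n_0\gG$ for the original model holds for $n\gG$ in the enlarged one. Taking $\eta'$ small proves (ii) and (iii).
\end{proof}

Consider the infimum, over models with $\beta\bar K\le b_0$, of $\sup_q\gS/\gG$. Part (i) with $a=1$ and part (ii) show that its lower and upper limits as $n\to\infty$ both tend to $2/e$ as $b_0\to\infty$. In the worst case, the best SCA is the one with $a\approx1$, which makes almost no use of parallel updating.

We return to the interval of \cite{hkks}. Given $\vep\in(0,1)$, let $v=\sum_{\{x,y\}}J_{x,y}^2+\sum_xh_x^2$. Propositions~3.1 and 4.2 of \cite{hkks} state that SCA flips at least as many spins as Glauber on average, and preserves the ordering of energies up to $\vep$ times the range of $H$, whenever
\begin{equation}\label{eq:window}
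e^b\le a\le\Theta e^{-b},\qquad\Theta=\frac{\vep\sqrt v}{2\bar K}.
\end{equation}
Call such $q$ \emph{admissible}. The hypothesis of their Theorem~5.1 is that an admissible $q$ exists.

\begin{cor}
Fix $\beta>0$ and $\vep\in(0,1)$. There is $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] There are two models, both having admissible $q$, on which Glauber mixes in $O(n^3\log n)$ updates. On the first, SCA needs at least $\exp(cn^{1/4})$ updates for every admissible $q$. On the second, it needs at least $\exp(cn^{1/2})$ updates for the smallest admissible $q$.
\item[(ii)] Both exponents are optimal. On every model, the absolute gap of SCA is at least $\exp(-n^{1/2})\gG$ for each admissible $q$, and at least $\exp(-2n^{1/4})\gG$ for the largest one.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Take the model of Theorem~\ref{thm:main}(iii) with $\eta=1/2$ on $\lfloor n/2\rfloor$ spins. Add $\lceil n/2\rceil$ isolated spins in a field $h$ with $\beta h\ge C(1/2)$. Then $\bar K=h$ and $v\ge nh^2/2$, so $\Theta\ge\vep\sqrt n/4$. By (c), $\gG\ge cn^{-2}$ and $\gS\le e^{-a/5}$. For the first model choose $e^{2\beta h}=\vep\sqrt n/4$. Then \eqref{eq:window} is nonempty and forces $a\ge\sqrt\vep\,n^{1/4}/2$. For the second keep $h$ constant, so that the right end of \eqref{eq:window} is of order $\sqrt n$. Now apply (d).

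(ii) Since $v\le n\bar K^2$, we have $\Theta\le\sqrt n/2$. So \eqref{eq:window} implies $e^b\le n^{1/4}$, $1\le a\le\sqrt n/2$ and $\delta e^b\le n^{-1/2}$. Hence \eqref{eq:cond} holds with $\eta=1/2$ for large $n$, and the absolute gap is at least $e^{-2a}\gG$. For the largest admissible $q$ we have $a=e^b\le n^{1/4}$.
\end{proof}

Thus the theorem of \cite{hkks} cannot be strengthened from more spin-flips to faster convergence. Order-preservation tolerates errors proportional to the range of $H$, whereas a much smaller change of the equilibrium is enough to build a barrier.

Our examples use dense graphs and couplings of both signs, and all spins share one pinning parameter. We do not know the worst case for ferromagnets, for graphs of bounded degree, or for the site-dependent pinning of \cite{fhkkks}.

\end{document}
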